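# Learning POMDPs from an Imperfect Short-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed Markov decision process (POMDP) can be learned from polynomially many episodes if the next few observations weakly reveal the latent state, or if the last few determine it exactly. We study the remaining case, in which the last few observations only weakly reveal the state. We call such POMDPs *weakly decodable*. They need not have short core tests, so the known bounds for predictive state representations are exponential on them. We extend the blind exploration of Kwon et al. (2023) from a single hint about a fixed context to a stream of hints about a changing state. Our algorithm needs polynomially many episodes if the unknown decoder may abstain but never errs, and for every weakly decodable POMDP under a reachability condition. With no further condition it needs quasi-polynomially many. Two lower bounds delimit the class. A decoder with any fixed false-positive rate does not allow polynomial learning. A decoder that combines past and future observations can require exponentially many episodes.

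## 1 Introduction

Learning a POMDP can require exponentially many episodes (Krishnamurthy et al., 2016), so positive results assume that observations carry evidence about the latent state. Two assumptions are standard. In a *weakly revealing* POMDP, the distribution of the next $m$ observations determines the distribution of the current state (Jin et al., 2020; Liu et al., 2022). In a *decodable* POMDP, the last $m$ observations and actions determine the current state itself (Efroni et al., 2022). Decodability is the usual justification for stacking recent frames.

The two assumptions treat noise differently. Evidence from the future may be weak, but evidence from the past must be perfect. Song et al. (2025) find empirically that perfect decodability is not always realistic. This raises a question: *can a near-optimal policy be learned efficiently when the recent past gives only weak evidence about the state, and the future may give none?*

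Kwon et al. (2023) handled one instance of weak evidence from the past. In their latent MDPs, a context stays fixed during the episode, and one hint about it arrives at the start. They explore with policies that are *blind* to the hint, so that it remains an unbiased view of the context. They then compare a policy that uses the hint with blind copies that are given a dummy hint, and lose only a factor equal to the number of contexts. We use both steps. The new difficulty is that our state changes and a hint arrives at each of $H$ steps, so this factor cannot be paid once per hint.

| Evidence about the current state | Episodes |
|---|---|
| Future, weak | polynomial (Liu et al., 2022) |
| Past, exact | polynomial (Liu et al., 2023) |
| **Past, may abstain but never errs** | **polynomial** (Theorem 4.4a) |
| **Past, weak, with reachability** | **polynomial** (Theorem 4.4b) |
| **Past, weak** | **polynomial to the power $O(\log H)$** (Theorem 4.4c) |
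| **Past, false-positive rate $\beta$** | $A^{\Omega(\log(1/\epsilon)/\log(1/\beta))}$ **needed** (Theorem 4.2) |
| **Past and future jointly, never errs** | $A^{\Omega(H)}$ **needed** (Theorem 4.3) |

*Table 1. Episodes needed to find an $\epsilon$-optimal policy with $A$ actions and windows of length $m$. "Polynomial" allows factors of $A^m$. Bold rows are new.*

**Our Contributions.** We define weak decodability, which includes both $m$-step decodable and single-step revealing POMDPs. We give one algorithm for this class. It is not given a decoder, an exploratory policy or core tests. We also show that two natural relaxations of the definition destroy polynomial learnability. Our results concern sample complexity only. For general weak decoders without reachability, we do not determine whether the quasi-polynomial bound can be made polynomial.

## 2 Preliminaries

**Definition 2.1 (POMDP).** A model $\theta$ has $S$ latent states, $A$ actions, $O$ observations, a horizon $H\ge2$ and a fixed initial state $s_0$. At step $h\in[H]$ the agent chooses $a_h$, and the pair $(o_h,s_h)$ is drawn from a kernel $\mathbb K_h(\cdot,\cdot\mid s_{h-1},a_h)$. The agent sees only the history $\tau_h=(a_1,o_1,\dots,a_h,o_h)$. The return is a known function of $\tau_H$ with values in $[0,1]$.

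We write $\mathbb T_h(s'\mid s,a)=\sum_o\mathbb K_h(o,s'\mid s,a)$. The usual formulation is the special case $\mathbb K_h=\mathbb T_h(s'\mid s,a)\,\mathbb O_h(o\mid s')$. The goal is to find a history-dependent policy whose expected return in the true model $\theta^*$ is within $\epsilon$ of optimal.

**Weak Decodability.** Fix a memory length $m\ge 1$. Let $h^-=\max(h-m,0)$, and let $z_h=(a_j,o_j)_{h^-<j\le h}$ be the *window* at step $h$. A policy is *$h$-blind* if it chooses uniformly random actions at steps $h^-+1,\dots,h$. It is unrestricted at all other steps.

**Assumption 1 ($(m,\alpha)$-Weak Decodability).** For every $h\in[H]$ and state $s$ there is a *detector* $g_{h,s}$, mapping windows to $[-1,1]$, such that under $h$-blind policies

$$
\mathbb E\big[g_{h,s}(z_h)\mid s_{h^-},\,s_h\big]\ \begin{cases}\ \ge\alpha&\text{if }s_h=s,\\ \ =0&\text{if }s_h\ne s,\end{cases}\qquad\text{almost surely.}
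$$

The learner knows $S$, $m$ and $\alpha\in(0,1]$, but not the detectors. Three examples follow.

- *Exact decoders.* If $s_h=\phi_h(z_h)$, take $g_{h,s}=\mathbf 1\{\phi_h=s\}$ and $\alpha=1$.
- *Decoders that abstain.* Suppose $\phi_h(z_h)$ is either $s_h$ or "unknown", and equals $s_h$ with conditional probability at least $\alpha$. The same detectors work. Abstention may depend on the latent path, as it does under occlusion.
- *Noisy decoders.* Suppose some statistic of the window has conditional law $\mathbb C_h(\cdot\mid s_h)$ given $(s_{h^-},s_h)$, where $\|\mathbb C_hx\|_1\ge\alpha\|x\|_1$ for all $x$. The functional $\mathbb C_hx\mapsto\alpha x_s$ has norm at most one, and its Hahn–Banach extension is a detector. Taking the statistic to be $o_h$ gives single-step revealing POMDPs.

The detectors are nonnegative in the first two examples and signed in the third.

Let $d_h^\pi(s)$ be the probability that $s_h=s$ under $\pi$. Following Du et al. (2019), a model is *$\rho$-reachable* if each $\max_\pi d_h^\pi(s)$ is either zero or at least $\rho$.

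**Notation.** A *prefix* is a policy for steps $1,\dots,h$. A *suffix* at step $h$ is a policy for steps $h+1,\dots,H$ that ignores $\tau_h$. We write $\nu\circ\psi$ for their concatenation, $\mathsf u$ for uniform play, and $\pi|_\tau$ for the suffix that continues $\pi$ as if the history were $\tau$.

Let $B_h(a,o)$ be the matrix with $(s',s)$ entry $\mathbb K_h(o,s'\mid s,a)$. Along a history we abbreviate $B_{h:j}=B_h(a_h,o_h)\cdots B_j(a_j,o_j)$, with empty products equal to the identity. Put

$$
u(\tau_h)=B_{h:1}e_{s_0},\qquad P(\tau_h)=\mathbf 1^\top u(\tau_h),\qquad \pi(\tau_h)=\prod_{j\le h}\pi(a_j\mid\tau_{j-1}).
$$

The history $\tau_h$ has probability $\pi(\tau_h)P(\tau_h)$. For a function $f$ of histories, let $\|f\|_\pi=\sum_\tau\pi(\tau)|f(\tau)|$. We use the same notation for suffixes and functions of the future. A mixture of policies is a policy with averaged weights, so $\|f\|_\pi$ is linear in $\pi$. A star marks quantities of $\theta^*$.

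## 3 Related Work

Revealing and decodable POMDPs were unified through predictive state representations (PSRs) by Zhan et al. (2023), Liu et al. (2023) and Chen et al. (2023). These results need a known small set of *core tests* whose outcomes determine all predictions. Lee et al. (2023) instead assume that latent states are shown in hindsight.

Several works consider imperfect evidence from the past. Song et al. (2025) study approximate decodability, with guarantees that degrade with the error of decoding or of belief contraction. Belly et al. (2025) study verification in known POMDPs where each transition may announce its destination. Quantitatively, this is our abstaining case with $m=1$, so Theorem 4.4a gives a learning guarantee for their class. Zhang and Jiang (2025) use a coverage condition on histories for off-policy evaluation. They are given a covering behavior policy and also assume a revealing future.

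Besides Kwon et al. (2023), we borrow from several sources.

- Growing lists of prefixes and suffixes comes from automata learning (Angluin, 1987; Beimel et al., 2000).
- Kwon et al. (2024) splice policies to explore latent MDPs.
- Stopping at poorly visited states goes back to Kearns and Singh (2002). Golowich et al. (2022) use it for POMDPs.
- Our induction on interval length follows the pattern of Savitch (1970).

**Weakly Decodable POMDPs Need Not Have Small Core Tests.** Consider a lock with a good and a bad state. At each step $h<H$, with probability $1/H$ the state is redrawn uniformly and announced. Otherwise the observation is blank, and the state is good only if it was good and a secret action $a^*_h$ was played. Step $H$ shows the state.

The announcements are nonnegative detectors with $m=1$ and $\alpha=1/(2H)$. However, the two states after step 1 give the same law to every test that does not play $a^*_2,\dots,a^*_{H-1}$. Core tests valid for the whole family must therefore contain $A^{H-2}$ action sequences, and the PSR bounds are exponential. Truncating histories to a short window also fails, because with constant probability no announcement occurs.

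Our class also contains every tabular MDP, so no fixed policy explores all of its members.

## 4 Learning in Weakly Decodable POMDPs

### 4.1 Warm Up: A Single Blind Cut

Blindness lets us isolate a latent state. If $\mu$ is an $h$-blind prefix, Assumption 1 gives

$$
\sum_{\tau_h}\mu(\tau_h)\,g_{h,s}(z_h)\,u(\tau_h)=c\,e_s,\qquad \alpha\, d_h^\mu(s)\le c\le d_h^\mu(s),\tag{1}
$$

where $c=\mathbb E^\mu g_{h,s}(z_h)$. Thus, if we run $\mu\circ\psi$ and weight each episode by the detector, we simulate running $\psi$ from state $s$. Both the blind window and the suffix discard information. The next lemma bounds the loss.

**Lemma 4.1.**

(a) Let $\pi'$ be obtained from $\pi$ by playing uniformly at steps $h^-+1,\dots,h$. Every event of the first $h$ steps, latent states included, is at most $A^m$ times as likely under $\pi$ as under $\pi'$.

(b) Fix $k\le j$ and a state $s'$. Let $v(s)$ be the largest probability with which a suffix moves from $s_k=s$ to $s_j=s'$. Then for every policy $\pi$ and every prefix $\nu$ of length $k$,

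$$
d_j^\pi(s')\le\sum_sd_k^\pi(s)v(s),\qquad \sum_sd_k^\nu(s)v(s)\le S\max_\psi d_j^{\nu\circ\psi}(s').
$$

*Proof.* For (a), note that $\pi(\tau_h)\le A^m\pi'(\tau_h)$. For the first part of (b), condition on $(\tau_k,s_k)$. For the second, each of the $S$ summands is at most the maximum on the right. ∎

### 4.2 Why Not Cut at Every Step?

Identity (1) is useful only if $\mu$ reaches $s$ often enough, and we have to find such prefixes. Extending prefixes one step at a time with Lemma 4.1 loses a multiplicative factor at every step.

We could recover the loss by fitting a model and planning new prefixes in it. But the model is unreliable on rarely visited states. A signed detector can amplify the resulting error, which can then conceal a more probable state at a later step. A step-by-step induction again gives an exponential bound.

We address this in two ways. With nonnegative detectors, the error has a favorable sign and conceals nothing. With signed detectors, we cut intervals at their midpoints, so that the error is amplified only $\lceil\log_2H\rceil$ times.

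### 4.3 Hardness beyond Weak Decodability

Assumption 1 allows a very weak signal, but requires each detector to have mean zero on the other states. High accuracy cannot replace this requirement.

**Theorem 4.2.** Let $\beta\in(0,1/2]$, $\epsilon\le\beta/2$, and $k=\lfloor\log(1/(2\epsilon))/\log(1/\beta)\rfloor$. There is a family of $2\epsilon$-reachable POMDPs with $S=O=2$ and $H=k+1$ with the following properties.

- A known function of $o_h$ equals $s_h$ with probability at least $1-\beta$ given $(s_{h-1},s_h)$, at every step and under every policy.
- Finding an $\epsilon$-optimal policy with probability $1/2$ requires at least $A^k/2-2$ episodes.

One might also hope to unify our condition with multi-step revealing, by letting detectors look both backward and forward. This fails as well.

**Theorem 4.3.** Modify Assumption 1 so that for $h<H$ the detectors read $(a_h,o_h,a_{h+1},o_{h+1})$, with both actions uniform and $h^-=h-1$. For $A,H\ge3$ there is a family with $S=5$ and $O=8$ that satisfies the modified assumption with nonnegative detectors and $\alpha=1/(2AH)$. On this family, finding a $\frac1{20}$-optimal policy with probability $1/2$ requires at least $(A-1)^{H-2}/2-3$ episodes.

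### 4.4 Blind Prefixes and Dummy Histories Are Sufficient

Let $\Theta$ be the set of all models satisfying the assumptions in force. For each step $h$, the algorithm keeps a list $\mathcal P_h$ of $h$-blind prefixes and a list $\mathcal Q_h$ of suffixes. Let $\nu_h$ be the uniform mixture of $\mathcal P_h$, and put

$$
\mu_h=\tfrac12\nu_h+\tfrac12(\nu_{h-1}\circ\mathsf u).
$$

Both $\nu_h$ and $\mu_h$ are $h$-blind. At $h=0$ both are the empty prefix.

The list $\mathcal T$ of *tests* contains the uniform policy and all policies $\phi\circ\psi$ with

$$
h\in[H],\qquad \phi\in\mathcal P_h\cup\{\mu_h,\ \mu_{h-1}\circ\mathsf u\},\qquad\psi\in\mathcal Q_h .
$$

Fix a threshold $\eta$. In a model $\theta$, call $s$ *rare* at step $h$ if $d_h^{\nu_h}(s)<\eta$. The model proposes the following *candidates*, each with a start time $t$.

1. An optimal policy of $\theta$, with $t=0$.
2. For each $(h,s)$, an $h$-blind policy $\bar\pi_{h,s}$ maximizing the probability that $s_h=s$ and that no rare state is visited before step $h^-$. Here $t=0$.
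3. For each $t<h$ and $s$, an $h$-blind policy $\pi_{t,h,s}$ of the form $\nu_t\circ\psi$ maximizing the probability that $s_h=s$.

A candidate *exits* at $(j,s)$ if $j$ is the first step $j\ge t$ at which the state is rare, and $s_j=s$.

For a candidate $\pi$ and a step $j\ge\max(t,1)$, a *dummy-history suffix* draws a fictitious history $\tau_j$ and then follows $\pi|_{\tau_j}$. We use two kinds.

- The suffix $\psi_j^\pi$ draws $(\tau_{j-1},a_j)$ by simulating $\pi$ in $\theta$, and draws $o_j$ uniformly.
- The suffix $\psi_{j,s}^\pi$ draws $\tau_j$ by simulating $\pi$ in $\theta$, conditioned on an exit at $(j,s)$. It is defined when that event has positive probability.

> **Algorithm 1. Blind Exploration with Dummy Histories**
>
> **Input:** parameters $K,\eta,\zeta$, set in Section 5.1.
>
> Initialize each $\mathcal P_h$ and $\mathcal Q_h$, $0\le h\le H$, with uniform play. For $i=1,\dots,K$:
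>
> 1. Run the uniform mixture of the tests, and estimate its trajectory law to $\ell_1$ accuracy $\xi=\zeta/(2|\mathcal T|)$ using Lemma A.1.
> 2. Let $\mathcal C$ contain the models in $\Theta$ whose law under this mixture is within $\xi$ of the estimate.
> 3. Choose $\theta\in\mathcal C$ whose optimal value is within $\epsilon/4$ of the supremum over $\mathcal C$. Compute its candidates, and let $\pi^i$ be the first one.
> 4. For every $h$, add the first $h$ steps of each $\bar\pi_{h,s}$ and $\pi_{t,h,s}$ to $\mathcal P_h$.
> 5. For every $j$, add all dummy-history suffixes at step $j$ to $\mathcal Q_j$.
>
> Estimate the values of $\pi^1,\dots,\pi^K$ to accuracy $\epsilon/8$, and return the best.

**Theorem 4.4.** Let $\theta^*$ be $(m,\alpha)$-weakly decodable, and let $n=\max\{S,A^m,O,H,1/\alpha\}$. For $\epsilon,\delta\in(0,1/2]$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is at most

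(a) $\mathrm{poly}(n,1/\epsilon)\log(1/\delta)$, if the detectors are nonnegative;

(b) $\mathrm{poly}(n,1/\epsilon,1/\rho)\log(1/\delta)$, if $\theta^*$ is $\rho$-reachable;

(c) $n^{O(\log H)}\,\mathrm{poly}(1/\epsilon)\log(1/\delta)$, with no further assumption.

A factor $A^{\Omega(m)}$ is necessary even for exact decoders (Efroni et al., 2022).

## 5 Analysis

### 5.1 Upper Bound

Define

$$
J=7H^2S^2K,\qquad \Lambda=\frac{4SJA^m}{\alpha},\qquad\Gamma=3HS^2\Lambda^2,\qquad L=\lceil\log_2H\rceil .
$$

In cases (a), (b) and (c), respectively, set

$$
\eta=\frac{\epsilon}{2\Gamma},\qquad \eta=\frac{\min(\epsilon,\rho)}{2\Gamma},\qquad\eta=\frac{\epsilon}{2\Gamma^{L+1}}.
$$

Let $\zeta=\alpha\eta^2/(20HS^3A^2O)$. Finally, let $K$ be the least positive integer with $K>2HS\log_2((J+1)/\zeta)$. It exists because the right side grows logarithmically in $K$.

An iteration has at most $3H^2S$ candidates, and each adds at most $2S$ policies to any one list. Hence every list has at most $J$ entries.

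We condition on the event that all estimates are accurate. Then $\theta^*\in\mathcal C$ in every iteration. By linearity of $\|\cdot\|_\pi$ in $\pi$, the chosen model satisfies

$$
\sum_{\pi\in\mathcal T}\|P-P^*\|_\pi\le\zeta.\tag{2}
$$

From here on, unstarred quantities refer to the chosen model $\theta$. This includes the detectors.

For $x\in\mathbb R^S$, let $F_hx=\mathbf 1^\top B_{H:h+1}x$, viewed as a function of the future after step $h$. Using the lists at the start of the iteration, define

$$
\|f\|_{\mathcal Q_h}=\sum_{\psi\in\mathcal Q_h}\|f\|_\psi,\qquad N_h(x)=\|F_h^*x\|_{\mathcal Q_h}+\zeta\|x\|_1 .
$$

Call an iteration *quiet* if, for every $h\in[H]$, each $\psi$ added to $\mathcal Q_h$ and each $\pi$ added to $\mathcal P_h$ satisfy

$$
\|F^*_hx\|_\psi\le2S\,N_h(x)\quad\text{for all }x\in\mathbb R^S,\tag{3}
$$

$$
|\langle y,d^{*,\pi}_{h^-}\rangle|\le2S\Big(\sum_{\phi\in\mathcal P_h}|\langle y,d_{h^-}^{*,\phi}\rangle|+\zeta\|y\|_\infty\Big)\quad\text{for all }y\in\mathbb R^S.\tag{4}
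$$

In a quiet iteration, the new policies expose no new direction of the true model. The learner does not need to recognize such an iteration.

**Lemma 5.1.** Some iteration is quiet. In a quiet iteration, every $\pi$ added to $\mathcal P_h$ satisfies

$$
|\mathbb E^{*,\pi}g_{h,s}(z_h)|\le2SJ\,\big(d_h^{\nu_h}(s)+\eta\big)\quad\text{for all }s.\tag{5}
$$

The main lemma transfers accuracy from the tests to the candidates, which may use long histories.

**Lemma 5.2.** Fix a quiet iteration and a candidate $\pi$ with start time $t$. Let $t\le k\le h$, and suppose that $\pi$ plays uniformly at steps $k+1,\dots,h$. Let $f$ be the probability in $\theta$ that $\pi$ exits before step $k$. Let $\bar P(\tau_h)$ be the part of $P(\tau_h)$ contributed by latent paths that do not exit before step $k$. Then, on histories of length $h$,

$$
P^*=\bar P+X+E,\qquad\|E\|_\pi\le\eta,\qquad\|X\|_\pi\le2SJf+\eta.
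$$

Moreover, $X\ge0$ if the detectors are nonnegative, and $\|X\|_\pi=0$ if $f=0$.

Both lemmas are proved in Appendix B. Since $\|P-\bar P\|_\pi=f$, taking $k=h$ gives

$$
\|P^*-P\|_\pi\le3SJf+2\eta\quad\text{on histories of length }h.\tag{6}
$$

It remains to show that exits are unlikely.

**Lemma 5.3.** In a quiet iteration, the probability in $\theta$ that a policy visits a rare state before step $H$ is, for every policy, at most $2HS\Lambda\eta$ in case (a), zero in case (b), and at most $3S\Gamma^L\eta$ in case (c).

*Proof.* **Case (a).** Let $s$ be rare at step $h\ge 1$. Apply Lemma 5.2 to $\pi=\bar\pi_{h,s}$ with $k=h^-$, and let $\bar d$ be the probability that $\pi$ maximizes.

Given $s_{h^-}$, the pair $(z_h,s_h)$ is independent of the earlier latent states. Assumption 1 therefore gives the first inequality below. The second uses $g_{h,s}X\ge0$, and the third uses (5):

$$
\alpha\bar d\le\sum_{\tau_h}\pi(\tau_h)\bar P(\tau_h)g_{h,s}(z_h)\le\mathbb E^{*,\pi}g_{h,s}(z_h)+\eta\le8SJ\eta.\tag{7}
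$$

By Lemma 4.1(a), any policy makes its first visit to a rare state at $(h,s)$ with probability at most $A^m\bar d\le2\Lambda\eta$. Sum over $(h,s)$.

**Case (b).** Suppose that some reachable state is rare, and choose such a pair $(h,s)$ with $h$ smallest. No policy exits before step $h$, so $\|X\|_\pi=0$ and (7) still holds. Hence $\max_\pi d_h^\pi(s)\le2\Lambda\eta<\rho$. This contradicts the $\rho$-reachability of $\theta\in\Theta$.

**Case (c).** Put $R(t,h,s)=\max_\psi d_h^{\nu_t\circ\psi}(s)$. Let $f_\ell$ be the maximum, over $t$ and $\psi$, of the probability that $\nu_t\circ\psi$ visits a rare state at some step $j$ with $t\le j<t+2^\ell$. By the definition of rare states, $f_0\le S\eta$.

We first claim that

$$
R(t,h,s)\le\Lambda\big(d_h^{\nu_h}(s)+f_\ell+\eta\big)\qquad\text{whenever }0\le h-t\le2^\ell.\tag{8}
$$

This is immediate for $h=t$. For $h>t$, let $\pi=\pi_{t,h,s}$. Since $\nu_t$ is $t$-blind, making $\nu_t\circ\psi$ into an $h$-blind policy preserves its form. Lemma 4.1(a) then gives $R(t,h,s)\le A^md_h^\pi(s)$. By (1), (6) and (5),

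$$
\alpha d_h^\pi(s)\le\mathbb E^\pi g_{h,s}\le2SJ\big(d_h^{\nu_h}(s)+\eta\big)+3SJf_\ell+2\eta\le4SJ\big(d_h^{\nu_h}(s)+f_\ell+\eta\big).
$$

This proves (8). The factor $\Lambda$ in (8) does not grow with $\ell$.

Now let $s'$ be rare at step $j$, where $0\le j-t\le2^{\ell+1}$. Choose $k\in[t,j]$ with $k-t\le2^\ell$ and $j-k\le2^\ell$. Cut at $k$ using Lemma 4.1(b), and apply (8) on each side:

$$
\begin{aligned}
R(t,j,s')&\le\sum_s\Lambda\big(d_k^{\nu_k}(s)+f_\ell+\eta\big)v(s)\\
&\le S\Lambda\big(R(k,j,s')+f_\ell+\eta\big)\\
&\le2S\Lambda^2(f_\ell+2\eta).
\end{aligned}
$$

The initial state is not rare, so a union bound over at most $HS$ pairs $(j,s')$ gives $f_{\ell+1}+2\eta\le\Gamma(f_\ell+2\eta)$. Thus $f_L\le3S\Gamma^L\eta$. Every policy has the form $\nu_0\circ\psi$, and $2^L\ge H$, so the claim follows. ∎

*Proof of Theorem 4.4.* Take a quiet iteration $i$, and apply (6) to $\pi^i$ with $h=H$. Lemma 5.3 and $SJ\le\Lambda/4$ bound the right side of (6) by $\Gamma\eta$ in cases (a) and (b), and by $\Gamma^{L+1}\eta$ in case (c). Each bound is at most $\epsilon/2$.

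By the optimistic choice of $\theta$, the policy $\pi^i$ is $3\epsilon/4$-optimal in $\theta^*$. The final selection loses at most $\epsilon/4$. Appendix B.3 counts the episodes. ∎

### 5.2 Lower Bounds

Both constructions hide a secret action sequence $a^*$. In each, every other action sequence produces the same observation law as a fixed reference model.

**False Positives.** The state is good or bad, and starts good. At each step $h\le k$, the observation is an independent $\mathrm{Ber}(\beta)$ bit. The state remains good exactly when $a_h=a_h^*$ and $o_h=1$. The bad state is absorbing. Step $k+1$ leaves the state unchanged and shows $\mathbf 1\{\text{good}\}$, which is the return.

The rule "good if and only if $o_h=1$" is accurate because the observation causes the transition. Yet the law of the first $k$ observations does not depend on the actions.

**Two-Sided Windows.** The state is a pair of bits $(x,b)$ or an absorbing stop state. One action is a *probe*. The secret consists of non-probe actions $a^*_2,\dots,a^*_{H-1}$.

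- Step 1 ignores the action and sets $x=b$ to a hidden uniform bit.
- At any later step, the probe shows $b$ and moves to the stop state, with return zero.
- At a step $1<h<H$, a non-probe action other than $a_h^*$ secretly redraws $b$ uniformly.
- At the end of each step $h<H$ that has not stopped, with probability $1/H$ the bit $x$ is redrawn uniformly and announced. Otherwise the observation is blank.
- At step $H$, a non-probe action shows the return $\mathbf 1\{x=b\}$ and stops.

An announcement followed by a probe identifies the state. But the announcement destroys the correlation between the two bits, and the probe ends the episode. Neither gives information about $a^*$. Appendix C completes both proofs.

## 6 Conclusion

Weak evidence from the recent past suffices to learn a POMDP, even when no short future test is informative. Blind exploration turns that evidence into simulated restarts from latent states, and dummy histories transfer the resulting accuracy to policies with long memory. The lower bounds show that this fails for biased detectors and for detectors that also need the future.

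The main remaining question is whether signed detectors allow polynomial sample complexity without reachability. We have not optimized the polynomial factors, and Algorithm 1 is not computationally efficient.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** For any fixed policy and $\xi\le1/2$, the trajectory law can be estimated to $\ell_1$ accuracy $\xi$, with probability at least $1-\delta$, from

$$
C\,\xi^{-2}\big(HS^2AO\log(H/\xi)+\log(1/\delta)\big)
$$

episodes, where $C$ is an absolute constant.

*Proof.* We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). Given $M$ candidate distributions and $C'\xi^{-2}\log(M/\delta)$ samples, with probability $1-\delta$ its $\ell_1$ error is at most three times that of the best candidate, plus $\xi/2$.

Replace each of the $HSA$ distributions $\mathbb K_h(\cdot,\cdot\mid s,a)$ by a point of a $\xi/(6H)$-net of the simplex in $\ell_1$. This changes the trajectory law by at most $\xi/6$. There are at most $(18H/\xi)^{HS^2AO}$ resulting models, which we use as the candidates. ∎

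**Lemma A.2.** Let $N$ be a norm and $N'$ a seminorm on $\mathbb R^S$. If $N'(x)>2S\,N(x)$ for some $x$, then the unit ball of $N+N'$ has at most half the volume of the unit ball of $N$.

*Proof.* Let $\mathcal B$ be the unit ball of $N$. Scale $x$ so that $N(x)=1$, and put $M=N'(x)>2S$. Choose a linear functional $\lambda$ with $|\lambda|\le N'$ and $\lambda(x)=M$. By convexity,

$$
\frac xM+\Big(1-\frac1M\Big)\big(\mathcal B\cap\{\lambda>0\}\big)\ \subseteq\ \mathcal B\cap\{\lambda>1\}.
$$

By symmetry, the set $\{|\lambda|>1\}$ contains at least a fraction $(1-1/M)^S\ge1/2$ of $\mathcal B$. The unit ball of $N+N'$ lies in $\mathcal B$ and avoids this set. ∎

## Appendix B. Proof of Upper Bounds

### B.1 Proof of Lemma 5.1

For every suffix $\psi$ we have $\|F_h^*x\|_\psi\le\|x\|_1$. The unit ball of $N_h$ therefore always lies between the $\ell_1$ balls of radii $1/(J+1)$ and $1/\zeta$. It only shrinks as the list grows. By Lemma A.2, its volume halves in each iteration where (3) fails at step $h$. So this happens at most $S\log_2((J+1)/\zeta)$ times for each $h$.

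The same argument applies to (4), with $\ell_\infty$ balls. Fewer than $K$ iterations are therefore not quiet.

To prove (5), let $y(s'')$ be the expectation of $g_{h,s}(z_h)$ in $\theta^*$, starting from $s_{h^-}=s''$ and playing uniformly. Then $\|y\|_\infty\le1$, and $\langle y,d_{h^-}^{*,\phi}\rangle=\mathbb E^{*,\phi}g_{h,s}$ for every $h$-blind $\phi$. Each $\phi\in\mathcal P_h$, followed by uniform play, is a test. Hence (2) and (1) give

$$
\sum_{\phi\in\mathcal P_h}|\mathbb E^{*,\phi}g_{h,s}|\le\zeta+\sum_{\phi\in\mathcal P_h}d_h^\phi(s)\le\zeta+Jd_h^{\nu_h}(s).
$$

Substitute this into (4) and use $2\zeta\le\eta$. ∎

### B.2 Proof of Lemma 5.2

**Representing states of $\theta$ in the true model.** Put $p_{j,s}=d_j^{\mu_j}(s)$ and $c_{j,s}=\mathbb E^{\mu_j}g_{j,s}\ge\alpha p_{j,s}$, with the convention $g_{0,s_0}=1$. For $p_{j,s}>0$, define

$$
w_{j,s}=\frac1{c_{j,s}}\sum_{\tau_j}\mu_j(\tau_j)\,g_{j,s}(z_j)\,u^*(\tau_j).
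$$

Otherwise let $w_{j,s}=0$. Let $W_j$ be the matrix with columns $w_{j,s}$. It is entrywise nonnegative if the detectors are.

By (1), replacing $u^*$ with $u$ in this formula gives exactly $e_s$. Apply (2) to the tests $\mu_j\circ\psi$, and use $\|w_{j,s}\|_1\le1/c_{j,s}$. For $p_{j,s}>0$ we obtain

$$
\Delta_{j,s}:=\|F_j^*w_{j,s}-F_je_s\|_{\mathcal Q_j}+\zeta\|w_{j,s}\|_1\le\frac{2\zeta}{\alpha p_{j,s}}.\tag{9}
$$

Similarly, the tests $\mu_{j-1}\circ\mathsf u\circ\psi$ give, for every action $a$ and $p_{j-1,s}>0$,

$$
\sum_o\big\|F_j^*B_j^*(a,o)w_{j-1,s}-F_jB_j(a,o)e_s\big\|_{\mathcal Q_j}\le\frac{A\zeta}{\alpha p_{j-1,s}}.\tag{10}
$$

Put $\epsilon_0=4A\zeta/(\alpha\eta)$, so that $5HS^3AO\,\epsilon_0=\eta$. If $s$ is not rare at step $j-1$, the definitions of $\mu_{j-1}$ and $\mu_j$ give

$$
p_{j-1,s}\ge\frac\eta2,\qquad p_{j,s'}\ge\frac\eta{2A}\,\mathbb T_j(s'\mid s,a).
$$

Together with (9), this shows that for such $s$ and all $a,s'$,

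$$
\mathbb T_j(s'\mid s,a)\,\Delta_{j,s'}\le\epsilon_0.\tag{11}
$$

**The decomposition.** Let $D_j$ be the coordinate projection onto the states that are not rare at step $j$. Along a history, define

$$
\tilde u_t=u(\tau_t),\qquad\tilde u_j=B_jD_{j-1}\tilde u_{j-1}\quad(j>t).
$$

Then $\bar P=\mathbf 1^\top B_{h:k+1}\tilde u_k$.

Let $q_{j,s}=\sum_{\tau_j}\pi(\tau_j)\tilde u_j(s)$. For rare $s$, this is the probability of an exit at $(j,s)$. We have

$$
q_{j,s}\,\Delta_{j,s}\le\epsilon_0\quad\text{for all }j\ge t\text{ and all }s.\tag{12}
$$

For $j=t$, this follows from (9) and $q_{t,s}=d_t^{\nu_t}(s)\le2p_{t,s}$. For $j>t$, it follows from (11), because $q_{j,s}$ is at most the largest transition probability into $s$ from a state that is not rare.

Define the residuals

$$
r_t=u^*(\tau_t)-W_tu(\tau_t),\qquad r_j=(B_j^*W_{j-1}-W_jB_j)D_{j-1}\tilde u_{j-1}\quad(j>t).
$$

Induction on $k$ gives

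$$
u^*(\tau_k)=W_k\tilde u_k+\sum_{j=t}^{k-1}B^*_{k:j+1}W_j(I-D_j)\tilde u_j+\sum_{j=t}^kB^*_{k:j+1}r_j.
$$

Multiplying by $\mathbf 1^\top B^*_{h:k+1}$ yields $P^*=\bar P+X+E$, where

$$
X=\sum_{j=t}^{k-1}\mathbf 1^\top B^*_{h:j+1}W_j(I-D_j)\tilde u_j,
$$

$$
E=\mathbf 1^\top\big(B^*_{h:k+1}W_k-B_{h:k+1}\big)\tilde u_k+\sum_{j=t}^k\mathbf 1^\top B^*_{h:j+1}r_j.
$$

The claims that $X\ge0$ for nonnegative detectors, and that $\|X\|_\pi=0$ when $f=0$, are now immediate.

Summing out the steps after $h$ cannot increase an $\ell_1$ norm. So for any vectors $x(\tau_j)$,

$$
\big\|\mathbf 1^\top B^*_{h:j+1}x\big\|_\pi\le\sum_{\tau_j}\pi(\tau_j)\,\|F_j^*x(\tau_j)\|_{\pi|_{\tau_j}}.\tag{13}
$$

**The first term of $E$.** The policy is uniform at steps $k+1,\dots,h$, and $\mathcal Q_k$ contains uniform play. This term therefore has norm at most $\sum_sq_{k,s}\Delta_{k,s}\le S\epsilon_0$.

**The residual at $j=t$.** It vanishes if $t=0$. Otherwise $\pi=\nu_t\circ\psi$ for a single suffix $\psi$, which equals $\psi_t^\pi$. By (2) and (12),

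$$
\sum_{\tau_t}\nu_t(\tau_t)N_t(r_t)\le2\zeta+\sum_sq_{t,s}\Delta_{t,s}\le2S\epsilon_0.
$$

By (13) and (3), this residual contributes at most $4S^2\epsilon_0$.

**The residuals at $j>t$.** For $s$ not rare at step $j-1$, put

$$
x_{s,a,o}=B_j^*(a,o)w_{j-1,s}-W_jB_j(a,o)e_s.
$$

Add and subtract $F_jB_j(a,o)e_s$ in $F_j^*x_{s,a,o}$. Then (10), (11) and $\sum_o\|B_j^*(a,o)w\|_1\le\|w\|_1$ give

$$
\sum_oN_j(x_{s,a,o})\le\frac{(A+1)\zeta}{\alpha p_{j-1,s}}+\sum_{s'}\mathbb T_j(s'\mid s,a)\Delta_{j,s'}\le2S\epsilon_0.
$$

The residual $r_j$ is a combination of the vectors $x_{s,a_j,o_j}$, with coefficients $\tilde u_{j-1}(s)\in[0,P(\tau_{j-1})]$. The suffix $\psi_j^\pi$ follows $\pi|_{\tau_j}$ with probability $\pi(\tau_j)P(\tau_{j-1})/O$. Hence (13) and (3) bound the contribution of $r_j$ by

$$
O\sum_{s,a,o}\|F_j^*x_{s,a,o}\|_{\psi_j^\pi}\le2SO\sum_{s,a,o}N_j(x_{s,a,o})\le4S^3AO\,\epsilon_0.
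$$

There are at most $H$ nonzero residuals. Therefore $\|E\|_\pi\le5HS^3AO\,\epsilon_0=\eta$.

**The exit term.** Since $\|F_je_s\|_{\mathcal Q_j}\le J$, we have $N_j(w_{j,s})\le J+\Delta_{j,s}$. Use (13), the definition of $\psi^\pi_{j,s}$, (3) and (12), in that order:

$$
\begin{aligned}
\|X\|_\pi&\le\sum_{j=t}^{k-1}\ \sum_{s\text{ rare},\,q_{j,s}>0}q_{j,s}\,\|F_j^*w_{j,s}\|_{\psi^\pi_{j,s}}\\
&\le2S\sum_{j=t}^{k-1}\sum_{s\text{ rare}}q_{j,s}(J+\Delta_{j,s})\\
&\le2SJf+2HS^2\epsilon_0\ \le\ 2SJf+\eta.
\end{aligned}
$$

This completes the proof. ∎

### B.3 Number of Episodes

Set $\rho=1$ in cases (a) and (c). The parameter choices give $\log(1/\zeta)=O\big(\log H\cdot\log(nK/(\epsilon\rho))\big)$. Hence $K=O\big(HS\log H\cdot\log(n/(\epsilon\rho))\big)$.

There are at most $4HJ^2$ tests. Use Lemma A.1 with failure probability $\delta/(2K)$ in each iteration, and Hoeffding's inequality for the final evaluation. Up to an absolute constant, the total number of episodes is at most

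$$
\frac{KH^2J^4}{\zeta^2}\Big(HS^2AO\log\frac{HJ}\zeta+\log\frac K\delta\Big).
$$

This is polynomial in cases (a) and (b). In case (c) there is an additional factor

$$
\Gamma^{4L}\le\big(n\log(2/\epsilon)\big)^{O(\log H)}.
$$

By the inequality $x^r\le r^re^x$, this factor is at most $n^{O(\log H)}/\epsilon$. ∎

## Appendix C. Lower Bound Proofs

**Lemma C.1.** Consider models indexed by a set $\mathcal W$ of action sequences on a fixed range of steps. Suppose that model $a^*$ agrees with a reference model on every trajectory that does not play $a^*$ on that range. Suppose also that no policy is $\epsilon$-optimal for more than $c$ of the models. Then an algorithm that succeeds with probability at least $1/2$ on each model needs at least $|\mathcal W|/2-c$ episodes.

*Proof.* Suppose the algorithm uses at most $T$ episodes. Runs that never play $a^*$ have the same probabilities in model $a^*$ and in the reference model. Hence

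$$
\tfrac12\le\Pr\nolimits_{\rm ref}(a^*\text{ is played})+\Pr\nolimits_{\rm ref}(\text{the output is }\epsilon\text{-optimal for }a^*).
$$

Summing over $a^*\in\mathcal W$ gives $|\mathcal W|/2\le T+c$. ∎

### C.1 Proof of Theorem 4.2

The decoder is exact at step $k+1$, and it is always correct on the good state. At a step $h\le k$, given $s_{h-1}$, the event $\{s_h\text{ bad},\,o_h=0\}$ has probability $1-\beta$. The event $\{s_h\text{ bad},\,o_h=1\}$ has probability at most $\beta$. The conditional error on the bad state is therefore at most $\beta$.

Both states can be reached at every step with probability at least $\beta^k\ge2\epsilon$.

Take as reference the model whose final observation is always zero. The value of a policy in model $a^*$ is $\beta^k$ times the probability that it plays $a^*$ when shown only ones. For an $\epsilon$-optimal policy this probability is at least $1/2$, which can hold for at most two secrets. Apply Lemma C.1 with $|\mathcal W|=A^k$ and $c=2$. ∎

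### C.2 Proof of Theorem 4.3

The eight observations are a blank, two announcements, two probe results, two returns, and a symbol emitted after stopping. The last five identify the stop state exactly.

For the state $(x,b)$ at a step $h<H$, use the detector

$$
\mathbf 1\{o_h\text{ announces }x,\ \ a_{h+1}\text{ is the probe},\ \ o_{h+1}\text{ shows }b\}.
$$

It vanishes on every other state. Given $s_{h-1}$ and $s_h=(x,b)$, an announcement has probability at least $1/(2H)$. The probe follows with probability $1/A$. So $\alpha=1/(2AH)$.

Take as reference the model in which every non-probe action at steps $2,\dots,H-1$ redraws $b$. In all models the announcements are fresh uniform bits, and $b$ is uniform and independent of them. A probe thus always shows an independent fair bit. Once $b$ has been redrawn, $\mathbf 1\{x=b\}$ is also an independent fair bit. Hence model $a^*$ agrees with the reference on all trajectories that do not play $a^*$.

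Playing $a^*$ and then a non-probe action has value

$$
\frac12+\frac12\Big(1-\frac1H\Big)^{H-1}\ \ge\ \frac12+\frac1{2e}.
$$

A policy that plays $a^*$ with probability $p$ in the reference model has value at most $\frac12+\frac p2$ in model $a^*$. A $\frac1{20}$-optimal policy therefore has $p\ge\frac1e-\frac1{10}>\frac14$, which can hold for at most three secrets. Apply Lemma C.1 with $|\mathcal W|=(A-1)^{H-2}$ and $c=3$. ∎
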